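# From Lazy to Rich: A Sharp Threshold for Weak-to-Strong Generalization beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on the labels of a weaker teacher can outperform that teacher. This happens even when the student's features are fixed, so it has been unclear what feature learning contributes. We show that it can account for the entire gain. We use the linear CNN teacher, two-layer ReLU CNN student, and easy/hard signal model of Oh, Song and Yun (2025), with Gaussian noise in every patch. In the *lazy regime*, the student's tangent kernel, like every kernel in a broad class, stays at chance on the examples that the teacher cannot solve. This holds at every iteration, even with infinite data. In the *feature-learning regime*, we compute the limiting test error of the network in the early phase of training. The network improves on its teacher in this phase if and only if an explicit ratio of signal strengths and frequencies exceeds $\sqrt{\pi/2}$. Consequently, there is a task on which the teacher and the kernel student stay below 51% accuracy, while the network trained on the same weak labels exceeds 99%.

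## 1 Introduction

A model trained on a weak supervisor's labels is rewarded for reproducing that supervisor's mistakes. Burns et al. (2024) found that large language models often surpass such supervisors anyway, and named the effect *weak-to-strong generalization*. It is most puzzling when the student can represent the teacher exactly and has enough data to do so.

One line of theory gives structural conditions for improvement, based on expansion (Lang et al., 2024), the overlap of easy and hard patterns (Shin et al., 2025), or misfit (Charikar et al., 2024). Another analyzes students with fixed features, including linear models (Wu and Sahai, 2025; Dong et al., 2025; Zeinalpour and Najafi, 2026) and random feature models (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026).

Several works let the features move. Moniri and Hassani (2025), Awano and Suzuki (2026), and Yao et al. (2026) start the student from weights that already carry information about the target. Oh et al. (2025), the closest work to ours, start from random weights. They prove that a ReLU CNN supervised by a linear CNN learns hard signals that no linear model can use.

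To our knowledge, none of these works shows that a kernel student fails on the same weak labels. In the model of Oh et al., the signal patches are noiseless. A random filter is therefore already switched on or off by a hard signal, and their proofs show that the relevant filters keep this initial pattern. They also take the dimension larger than the sample size. We ask:

<p align="center"><i>Can feature learning produce a weak-to-strong gain that lazy training cannot, and exactly when?</i></p>

### 1.1 Summary of Contributions

We keep the architectures, loss and signal distribution of Oh et al., and put isotropic noise in all patches. The student must then find the hard signals before it can respond to them.

- We prove that kernel students, including the tangent kernel of the ReLU CNN, gain nothing at any stopping time. This covers sample sizes from roughly linear in the dimension to any polynomial, as well as infinite data (Theorem 3.4).
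- We find the exact threshold at which a network with small initialization beats its teacher in the early phase, and give its limiting test error on both sides. The result holds at every fixed width (Theorem 3.6).
- We deduce a separation of the largest possible size, at signal strengths independent of the dimension $d$. With fresh batches, the network needs only $O(d\log^3d)$ weak labels (Corollary 3.7).

## 2 Problem Setting

### 2.1 Data Distribution

**Definition 1.** Let $\mu_1,\mu_{-1},\nu_1,\nu_{-1}\in\mathbb R^d$ be mutually orthogonal, with $\|\mu_s\|=M$ and $\|\nu_s\|=N$. Draw independent uniform signs $y,b_1,b_2$. Set $v^{(3)}=0$ and

$$
(v^{(1)},v^{(2)})=\begin{cases}(\mu_y,\mu_y)&\text{with probability }p_{\rm e}\quad\text{(easy-only)},\\(\mu_y,b_2\nu_y)&\text{with probability }p_{\rm b}\quad\text{(both-signal)},\\(b_1\nu_y,b_2\nu_y)&\text{with probability }p_{\rm h}\quad\text{(hard-only)}.\end{cases}
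$$

The label is $y$. The input $X$ consists of the patches $x^{(p)}=v^{(p)}+\xi^{(p)}$ for $p\in[3]$, where the $\xi^{(p)}$ are independent $\mathcal N(0,I_d)$ vectors.

Other noise levels reduce to this one by rescaling, and the order of the patches is irrelevant to all our models. Write $\bar x=\sum_px^{(p)}$, and write $\hat w=w/\|w\|$ for a nonzero vector $w$. The test error is

$$\operatorname{Err}(f)=\mathbb P[yf(X)<0]+\tfrac12\mathbb P[f(X)=0],$$

and $\operatorname{Err}_{\rm h}(f)$ is the same quantity conditioned on hard-only data.

### 2.2 Model Architectures

**Definition 2 (Weak Model).** The teacher is $f_{\rm wk}(X)=\langle u,\bar x\rangle$ with $\|u\|=1$.

The basic limitation observed by Oh et al. persists under our noise.

**Proposition 2.1.** Every teacher has $\operatorname{Err}_{\rm h}(f_{\rm wk})=1/2$.

*Proof.* Given $y$, the law of a hard-only input is invariant under $X\mapsto-X$, and $f_{\rm wk}$ is odd. ∎

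**Definition 3 (Strong Model).** With $\sigma(z)=\max\{z,0\}$, the network student is

$$f_{\rm st}(W,X)=\frac1m\sum_{s=\pm1}\sum_{r\in[m]}\sum_{p\in[3]}s\,\sigma(\langle w_{s,r},x^{(p)}\rangle).$$

**Definition 4 (Kernel Student).** Fix coefficients $c_j\ge0$ with $\sum_{j\ge0}c_j=1$, $c_1>0$, and infinitely many $c_j>0$. The kernel student is $f_\omega(X)=\langle\omega,\mathbf k(X)\rangle$, where

$$\mathbf k(X)=\sum_{p\in[3]}\frac{\|x^{(p)}\|}{\sqrt d}\Big(\sqrt{c_j}\,(\hat x^{(p)})^{\otimes j}\Big)_{j\ge0}.$$

Up to scale, the infinite-width tangent kernel of $f_{\rm st}$ is the case $\sum_jc_jz^j=z(\frac12+\frac1\pi\arcsin z)$. It describes lazy training (Jacot et al., 2018; Chizat et al., 2019).

Both students can represent the teacher exactly. If $c_2>0$, the kernel student can also represent $\sum_px^{(p)\top}Qx^{(p)}/\|x^{(p)}\|$ with $Q=\sum_ss(\hat\mu_s\hat\mu_s^\top+\hat\nu_s\hat\nu_s^\top)$. Under (C1) below, the error of this function vanishes as $N\to\infty$. The kernel student therefore has enough capacity to solve the task.

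### 2.3 Training Scenario

Students see i.i.d. inputs with pseudo-labels $\hat y=\operatorname{sign}f_{\rm wk}(X)$. They use the loss $\ell(z)=\log(1+e^{-z})$. Let $g(z)=-\ell'(z)=1/(1+e^z)$, so that

$$\hat y\,g(\hat yf)=\tfrac12\big(\hat y-\tanh(f/2)\big).\tag{1}$$

The network starts from independent filters $w^{(0)}_{s,r}\sim\mathcal N(0,\sigma_0^2I_d)$ and uses deterministic step sizes $\eta_t>0$. Let $f_{\rm st}^{(t)}$ be the network at step $t$, and let $\mathbb E_t$ be the average over the $n$ examples used at that step. Then

$$w^{(t+1)}_{s,r}=w^{(t)}_{s,r}+\frac{s\eta_t}{m}\,\mathbb E_t\Big[\hat y\,g(\hat yf^{(t)}_{\rm st})\sum_p\mathbf 1[\langle w^{(t)}_{s,r},x^{(p)}\rangle>0]\,x^{(p)}\Big].\tag{2}$$

The kernel student runs full-batch gradient descent from $\omega_0=0$, with step size $\eta$, on $\mathcal L(\omega)=\frac1n\sum_i\ell(\hat y_if_\omega(X_i))$. The value $n=\infty$ denotes the population loss.

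## 3 Provable Separation in Weak-to-Strong Generalization

All limits are taken along a sequence of dimensions $d\to\infty$. The probabilities $p_{\rm e}\ge0$ and $p_{\rm b},p_{\rm h}>0$ are fixed.

**Condition 3.1.**

- (C1) $1\le N\le M\le d^{1/20}$.
- (C2) $|\langle u,\nu_s\rangle|\le d^{-1/3}$ for $s=\pm1$.

We call the teacher *accurate* if $\min_ss\langle u,\mu_s\rangle\to\infty$. Its error then tends to $p_{\rm h}/2$, which is optimal for a linear model. The symmetric teacher $u^*=(\hat\mu_1-\hat\mu_{-1})/\sqrt2$ satisfies (C2) and is accurate when $M\to\infty$. The same is true of a teacher trained on few true labels.

**Proposition 3.2.** Assume (C1) and $M\to\infty$. Let $u$ be the direction of one gradient step from zero on $n_{\rm wk}$ correctly labeled examples, where $n_{\rm wk}M^4/d\to\infty$. With probability $1-o(1)$, this teacher is accurate and satisfies (C2).

*Proof.* The direction is that of $\tilde u=n_{\rm wk}^{-1}\sum_iy_i\bar x_i$. With probability $1-o(1)$, we have $s\langle\tilde u,\mu_s\rangle\asymp M^2$ and $\|\tilde u\|\asymp M+\sqrt{d/n_{\rm wk}}$, which gives accuracy. Also $\langle\tilde u,\nu_s\rangle$ has mean zero and variance $O(N^4/n_{\rm wk})$. Hence $\langle u,\nu_s\rangle=O_{\mathbb P}(N^2/\sqrt d)=o_{\mathbb P}(d^{-1/3})$. ∎

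From now on the teacher is fixed, independently of the student's data and initialization.

### 3.1 Lazy Regime

**Condition 3.3 (Lazy Regime).** Condition 3.1 holds, and $\eta\in(0,1/3]$ is fixed. Either $dM^4\log^5d\le n\le d^{O(1)}$ or $n=\infty$.

**Theorem 3.4 (Weak-to-Strong Training, Lazy Regime).** Under Condition 3.3, every kernel student satisfies the following in probability.

1. It stays at chance on hard-only data at all times:
$$\sup_{t\ge0}\big|\operatorname{Err}_{\rm h}(f_{\omega_t})-\tfrac12\big|\to0.$$
In particular, $\inf_t\operatorname{Err}(f_{\omega_t})\ge p_{\rm h}/2-o_{\mathbb P}(1)$.
2. It becomes a copy of the teacher: if $B_d\to\infty$, then $\sup_{t\ge B_dd}\mathbb P[\hat yf_{\omega_t}(X)\le0]\to0$.

The proof is in Appendix B. The supremum covers even a stopping time chosen with access to true labels.

Separations between networks and kernels are well known for true labels, including XOR-type mixtures (Refinetti et al., 2021) and noisy patches (Karp et al., 2021). Those results limit the number of samples or features available to the kernel method. Theorem 3.4 holds even when samples, width and time are all unlimited.

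### 3.2 Feature-Learning Regime

Let $\Phi$ be the standard normal distribution function, and put $\psi(z)=2\Phi(z)-1$. Define

$$q(a)=p_{\rm e}g(2a)+\frac{p_{\rm b}}2g(a),\qquad\kappa(a)=\frac{p_{\rm b}g(a)N^2}{4q(a)M}.$$

The control parameter and its critical value are

$$\kappa:=\kappa(0)=\frac{p_{\rm b}N^2}{2(2p_{\rm e}+p_{\rm b})M},\qquad\kappa_{\rm c}=\sqrt{\pi/2}.$$

Put $L=\kappa_{\rm c}/(\kappa-\kappa_{\rm c})$ if $\kappa>\kappa_{\rm c}$, and $L=0$ otherwise. We measure training progress by the deterministic sequence

$$a_0=M\sigma_0\sqrt d,\qquad a_{t+1}=a_t+\eta_tM^2q(a_t)/m.$$

Once $a_t\gg a_0$, it approximates the network's response to one easy patch.

**Condition 3.5 (Feature-Learning Regime).** Condition 3.1 holds, together with the following.

- (F1) $M\to\infty$, arbitrarily slowly, and the teacher is accurate. The width $m\ge1$ and the value $\kappa>0$ are fixed.
- (F2) $0<\sigma_0\le d^{-2-L}$.
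- (F3) $\max_{t<T}a_{t+1}/a_t\to1$, and $a_T\le A$ for an arbitrary constant $A$.
- (F4) Either one batch of size $n\ge d^2$ is reused at every step, or each step uses a fresh batch of size $n\ge d\log(dT)$.

For a sufficiently small constant step size $\eta$, (F3) allows every $T=O(m/(\eta M^2))$. This is the early-stopping time scale of Oh et al.

Two objects describe the limit. First, for $\kappa>\kappa_{\rm c}$, let $z_*$ be the positive root of $z=\kappa\psi(z)$, and let $z(a)$ be the unique solution of

$$a\,z'(a)=\kappa(a)\psi(z(a))-z(a),\qquad z(0+)=z_*.\tag{3}$$

Second, take independent standard normals $Z_p,Z_p'$ and uniform signs $b_p$. For $\theta\in[0,1]$, set

$$D=\sum_{p=1}^2\big[\theta\sigma(Z_p+b_pz)+(1-\theta)\sigma(Z_p-b_pz)\big]+\sigma(Z_3)-\sum_{p=1}^3\sigma(Z_p'),$$

$$\mathcal E(z,\theta)=\mathbb P[D<0]+\tfrac12\mathbb P[D=0].$$

**Theorem 3.6 (Weak-to-Strong Training, Feature-Learning Regime).** Under Condition 3.5, the following limits hold in probability.

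1. *(No gain.)* If $\kappa\le\kappa_{\rm c}$, then $\max_{t\le T}|\operatorname{Err}_{\rm h}(f^{(t)}_{\rm st})-\frac12|\to0$.
2. *(Gain.)* If $\kappa>\kappa_{\rm c}$, then uniformly over $t\le T$ with $a_t\ge d^La_0$,
$$\operatorname{Err}(f^{(t)}_{\rm st})-\frac{p_{\rm h}}2\sum_{s=\pm1}\mathcal E(z(a_t),\theta_s)\to0.$$
Here $\theta_s$ is the fraction of $r\in[m]$ for which
$$\chi_{s,r}:=\frac{\langle w^{(0)}_{s,r},\nu_s\rangle}{\sigma_0\sqrt d}+s\,c_*\langle u,\nu_s\rangle$$
is positive, and $c_*>0$ is the constant defined in (13).

In the second case, $z(a)\ge z_*$, and $z_*\ge\kappa/2$ when $\kappa\ge2$. Moreover, for all $z>0$ and $\theta\in[0,1]$,

$$\mathcal E(z,\theta)<\tfrac12,\qquad\mathcal E(z,\theta)\le8\exp\big(-\tfrac12\min\{\theta,1-\theta\}^2z^2\big).\tag{4}$$

The proof is in Appendix C. Thus the network improves on its teacher by a constant margin in the early phase exactly when

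$$p_{\rm b}\|\nu\|^2>\sqrt{2\pi}\,(2p_{\rm e}+p_{\rm b})\|\mu\|.$$

At unit noise, Oh et al. assume $p_{\rm b}\ge C\max\{p_{\rm h},MN^{-2}\sqrt{\log T^*}\}$, where $T^*$ is their training horizon. In our model the ratio $M/N^2$ marks a true phase transition, with no logarithm. The threshold depends on the frequencies only through $p_{\rm b}/(2p_{\rm e}+p_{\rm b})$. It can therefore be crossed when almost all data are hard-only and the teacher is barely better than a coin.

The formula also shows the effect of a small teacher bias. If $|\langle u,\nu_s\rangle|\ll N/\sqrt d$, each filter chooses between $\nu_s$ and $-\nu_s$ by an asymptotically fair coin. If $|\langle u,\nu_s\rangle|\gg N/\sqrt d$, all filters choose the same sign. The threshold is the same in both cases, but in the second only one sign of the hard signal is learned.

**Corollary 3.7 (Separation).** For every $\varepsilon\in(0,1/2)$, there are $p_{\rm e},p_{\rm b},p_{\rm h},M,N,m$, all independent of $d$, with the following property. Fix any kernel student, and let $u^*$ label $d^2$ inputs. For all large $d$, with probability at least $1-\varepsilon$:

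- the teacher has error at least $\frac12-\varepsilon$;
- the kernel student has error at least $\frac12-\varepsilon$ at every iteration;
- the network, with suitable $\sigma_0$ and $\eta_t$, has error at most $\varepsilon$ after $O(\log^2d)$ iterations.

With fresh batches, the last conclusion needs only $O(d\log^3d)$ weak labels in total.

The proof is in Appendix D.

## 4 Key Theoretical Insights

**Why the kernel student fails.** The hard signals have random signs, so they enter the kernel through terms of degree two and higher. These terms are learned much more slowly than the linear term (Hu et al., 2020; Ghorbani et al., 2021). With true labels, waiting would resolve this. With weak labels, the linear term alone makes the logistic loss small, and a student with small loss must agree with the teacher. This is a form of gradient starvation (Pezeshki et al., 2021). Our proof shows that the period in which nonlinear terms are negligible overlaps the period of imitation, so no useful stopping time exists.

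**Why the network succeeds.** From small initialization, filters first move almost independently and align with a few directions (Maennel et al., 2018; Tsoy and Konstantinov, 2024). Here a class-$s$ filter $w$ grows along $\mu_s$. Its response to the hard signal, in units of its noise level, is $z=\langle w,\nu_s\rangle/\|w\|$.

Correctly labeled both-signal examples push $z$ away from zero in proportion to $\psi(z)$. This is the difference between the filter's firing probabilities on $\nu_s$ and $-\nu_s$. Growth along $\mu_s$ raises the filter's noise level and pulls $z$ back. In the time variable $\log\|w\|$, the balance is

$$\dot z=\kappa\psi(z)-z.$$

The origin loses stability when $\kappa\psi'(0)>1$. The dimension enters only through the initial value of $z$, which is amplified in time $O(\log d)$, as in Ben Arous et al. (2021). Related splitting of neurons occurs in teacher–student regression (Saad and Solla, 1995; Li et al., 2026).

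**Why the teacher's mistakes do not interfere.** The pseudo-labels on hard-only data are systematic and learnable, so they cannot be treated as independent noise. However, they are odd in $X$. Their contribution to the leading-order gradient along $\nu_s$ is therefore the same for every filter direction (Lemma A.4). They shift the starting point of the instability without changing its rate.

## 5 Conclusion

In a noisy version of the model of Oh et al. (2025), feature learning can supply the whole weak-to-strong gain. Kernel students that contain the teacher remain at chance on hard-only data. A network with small initialization learns the hard signals in the early phase exactly when $\kappa>\sqrt{\pi/2}$.

**Limitation and Future Work.** Our results are asymptotic. Theorem 3.6 treats fixed width and the phase $a_t=O(1)$, and it does not exclude a later gain below the threshold. Theorem 3.4 leaves open the range $n<dM^4\log^5d$. It also does not cover kernels with no linear term, or kernels adapted to the signals. The case of a pretrained student with partial knowledge of the hard signals is a natural next step.

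## A Proof Preliminaries

The constants $c,C>0$ may depend on the fixed parameters, but not on $d$ or $t$. All $o(\cdot)$ terms are uniform over the stated times and filters.

### A.1 Proof Preliminaries for the Lazy Regime

Split the feature space into three orthogonal parts:

- The *radial* part consists of degree zero and the multiples of $I_d$ in degree two. It produces multiples of $\sum_p\|x^{(p)}\|$.
- The *linear* part has features $\sqrt{c_1/d}\,\bar x$.
- The *nonlinear* part is the remainder.

Accordingly, write $f_\omega=f^{\rm rad}_\omega+\langle u(\omega),\bar x\rangle+f^{\rm nl}_\omega$, where $u(\omega)=\sqrt{c_1/d}\,\omega^{\rm lin}$.

**Lemma A.1.** Under (C1), conditionally on any choice of signals,

$$\|f^{\rm nl}_\omega\|_{L^2}\le Cd^{-3/4}\|\omega^{\rm nl}\|.$$

Moreover, $|\mathbb Ef_\omega|\le C\|\omega\|$ and $\operatorname{Var}f_\omega\le CM^2\|\omega\|^2/d$.

*Proof.* It suffices to treat one patch $x=v+\xi$ with $\|v\|\le M$. Every fixed moment of $\sqrt d/\|x\|$ is bounded for large $d$.

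A traceless matrix $Q$ with $\|Q\|_F\le1$ produces $\sqrt{c_2}\,x^\top Qx/(\sqrt d\|x\|)$. Since $\|x^\top Qx\|_{L^4}\le CM^2$, its $L^2$ norm is at most $CM^2/d\le Cd^{-3/4}$.

Let $\Sigma$ be the second-moment operator of the features of degree at least three, and let $x'$ be an independent copy of $x$. Every fixed moment of $\langle x,x'\rangle/\sqrt d$ is bounded. Hölder's inequality gives

$$\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_{\rm HS}^2\le\mathbb E\frac{\langle x,x'\rangle^6}{d^2\|x\|^4\|x'\|^4}\le Cd^{-3}.$$

This proves the first claim. The others follow from $\mathbb E\|\mathbf k\|^2\le C$, $\operatorname{Var}\|x^{(p)}\|\le CM^2$, and $\mathbb E\langle e,\bar x\rangle^2\le CM^2$ for unit vectors $e$. ∎

### A.2 Proof Preliminaries for the Feature-Learning Regime

#### A.2.1 The Limiting Objects

**Lemma A.2.** If $\kappa>\kappa_{\rm c}$, then (3) has a unique solution, and $z(a)\ge z_*$. If $\kappa\ge2$, then $z_*\ge\kappa/2$.

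*Proof.* With $l=\log z$, equation (3) reads

$$\frac{dl}{d\log a}=F(a,l):=\kappa(a)e^{-l}\psi(e^l)-1.$$

Strict concavity of $\psi$ on $(0,\infty)$ gives $\partial_lF\le-c$ for $l$ in any compact set. The function $\kappa(a)$ is nondecreasing, because $g(2a)/g(a)$ decreases for $a\ge0$.

The solution started from $z_*$ at $a=\varepsilon$ therefore stays between $z_*$ and the positive root of $z=\kappa(a)\psi(z)$. That root tends to $z_*$ as $a\to0$. Between $\varepsilon$ and $a$, the distance between two bounded solutions $l$ contracts by a factor $(\varepsilon/a)^c$. Letting $\varepsilon\to0$ proves existence and uniqueness. Finally, $\psi(1)>1/2$ gives $\kappa\psi(\kappa/2)>\kappa/2$ for $\kappa\ge2$. ∎

**Lemma A.3.** We have $\mathcal E(0,\theta)=1/2$, and (4) holds.

*Proof.* The first claim follows by symmetry. Let $Y_p$ be the $p$-th bracket in $D$. Convexity gives $Y_p\ge\sigma(Z_p+b_p(2\theta-1)z)$. For any $x\ge0$ and any shift $z'$,

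$$\mathbb P[Z_p+b_pz'>x]=\tfrac12\mathbb P[|Z_p+z'|>x]\ge\mathbb P[Z_p>x].$$

So $Y_p$ stochastically dominates $\sigma(Z_p)$. The domination is strict for $z>0$, because $\mathbb EY_p=\frac12\mathbb E|Z_p+z|>\frac12\mathbb E|Z_p|$.

Put $S=\sum_p\sigma(Z_p')$. The function $x\mapsto\mathbb P[S>x]+\frac12\mathbb P[S=x]$ is strictly decreasing on $[0,\infty)$, and $\mathcal E$ is its mean at $x=Y_1+Y_2+\sigma(Z_3)$. Hence $\mathcal E<1/2$.

For $\theta'=\min\{\theta,1-\theta\}$, we have

$$D\ge2\theta'z+\theta'(Z_1+Z_2)-\max_{I\subseteq[3]}\sum_{p\in I}Z_p'.$$

A union bound over eight Gaussians of variance at most $7/2$ gives the exponential bound. ∎

#### A.2.2 The Population Gradient

Assume Condition 3.5. Then $N^2\asymp M\to\infty$, and $q(a)\asymp1$ on $[0,A]$. Let $J\in\{0,1,2\}$ be the number of easy patches in an example. By (1), a network with output $yJa$ has residual $\rho_a=\frac12(\hat y-y\tanh(Ja/2))$. Define

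$$V(w,a)=\mathbb E\Big[\rho_a\sum_p\mathbf 1[\langle w,x^{(p)}\rangle>0]x^{(p)}\Big],\qquad h(a)=\frac{p_{\rm h}N^2}{2\sqrt{6\pi}\,q(a)M},\qquad\delta_s=\langle u,\nu_s\rangle.$$

**Lemma A.4.** Uniformly in $w\ne0$ and $a\in[0,A]$, with $z=\langle\hat w,\nu_s\rangle$,

$$\frac{V(w,a)}{q(a)M}=\sum_{s'=\pm1}s'\,\Phi(\langle\hat w,\mu_{s'}\rangle)\hat\mu_{s'}+o(1)\quad\text{in norm},\tag{5}$$

$$\frac{\langle V(w,a),\nu_s\rangle}{q(a)M}=s\kappa(a)\psi(z)+h(a)\delta_s+o(|z|+|\delta_s|).\tag{6}$$

*Proof.* Split the last factor in $V$ as $x^{(p)}=v^{(p)}+\xi^{(p)}$. Testing against a unit vector shows that the noise terms have total norm at most $3$. The hard-signal terms have norm at most $2N=o(M)$.

We have $\rho_a=y(g(Ja)-\mathbf 1[\hat y\ne y])$, and the teacher errs with probability $o(1)$ when $J\ge1$. The coefficient of $\mu_{s'}$ is therefore $s'q(a)\Phi(\langle\hat w,\mu_{s'}\rangle)+o(1)$. This proves (5).

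For (6), we compute three contributions to $\langle V,\nu_s\rangle$.

*Noise.* Write $\langle\xi^{(p)},\nu_s\rangle=NU$, where $U$ is standard normal. The normalized preactivation is $P_1+zU/N$ and the teacher's output is $P_2+\delta_sU/N$, with $(P_1,P_2)$ independent of $U$.

Setting $U=0$ inside $\rho_a\mathbf 1[\cdot]$ makes the expectation zero. It changes that factor only if $|P_1|\le|zU|/N$ or $|P_2|\le|\delta_sU|/N$. If $|z|\le N/2$, both $P_i$ have bounded densities, so the contribution is $O(|z|+|\delta_s|)$. If $|z|>N/2$, the trivial bound $3N$ is already $O(|z|)$.

*Both-signal data.* Put $Z=\langle\hat w,\xi^{(2)}\rangle$, $G=\langle u,\sum_p\xi^{(p)}\rangle$, and $\Gamma=s\langle u,\mu_s\rangle\to\infty$. The contribution is

$$\frac{sp_{\rm b}N^2}2\,\mathbb E\Big[b_2\mathbf 1[b_2z+Z>0]\big(g(a)-\mathbf 1[\Gamma+sb_2\delta_s+sG<0]\big)\Big].$$

The term containing $g(a)$ equals $sp_{\rm b}N^2g(a)\psi(z)/4$. In the other term, the two values of $b_2$ cancel outside the event

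$$\{|Z|\le|z|,\ |G|\ge\Gamma-1\}\cup\{|\Gamma+sG|\le|\delta_s|\}.$$

Joint Gaussianity gives $\mathbb E[G^2\mathbf 1[|Z|\le|z|]]\le3\psi(|z|)$, so the first set has probability $o(|z|)$. The second has probability $o(|\delta_s|)$.

*Hard-only data.* Here $\rho_a=\hat y/2$. The two signal patches together contribute

$$\frac{p_{\rm h}N^2}2\,\mathbb E\big[b_1\hat y\,\mathbf 1[\langle w,x^{(1)}\rangle>0]\big],$$

where the expectation is conditioned on hard-only data with label $s$. The map $X\mapsto-X$ preserves $b_1\hat y$ and complements the indicator. The expectation is therefore exactly

$$\tfrac12\mathbb E[b_1\hat y]=\tfrac14\psi(2\delta_s/\sqrt3)=\delta_s/\sqrt{6\pi}+o(|\delta_s|).$$

Adding the three contributions and dividing by $q(a)M$ proves (6). ∎

#### A.2.3 Properties of Data Sampling and Model Initialization

Put $R_t=a_t/M$, so that $R_0=\sigma_0\sqrt d$. Let $V_t$ be $V$ with $\mathbb E$ replaced by $\mathbb E_t$.

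**Lemma A.5.** The following hold with probability $1-o(1)$.

1. The Gram matrix of the vectors $w^{(0)}_{s,r}/R_0$ is $I+o(1)$, and their inner products with $\mu_{\pm1},\nu_{\pm1}$ are $o(1)$.
2. $\mathbb E_t\langle e,\xi^{(p)}\rangle^2\le9$ for all unit vectors $e$, all $p$, and all $t<T$.
3. At every point $(w^{(t)}_{s,r},a_t)$ with $t<T$, we have $\|V_t-V\|=o(M)$ and $|\langle V_t-V,\nu_{\pm1}\rangle|=o(N^3/\sqrt d)$.

*Proof.* The first claim is Gaussian concentration, since $m$ is fixed and $M=o(\sqrt d)$. For the second, an $n\times d$ standard Gaussian matrix with $n\ge d$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. Take a union bound over patches and distinct batches.

For the third, use an orthonormal basis containing the four signal directions. Give a basis vector $e$ the weight $k_e=M$, $N$ or $1$, according to whether it is an easy, hard or other direction.

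Suppose the batch is reused. Halfspaces through the origin have VC dimension $d$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives, for any fixed square-integrable function $Y$ of an example,

$$\mathbb E\sup_w\big|(\mathbb E_t-\mathbb E)\big[Y\mathbf 1[\langle w,x^{(p)}\rangle>0]\big]\big|^2\le C\frac dn\,\mathbb EY^2.$$

The residual $\rho_a$ is a bounded linear combination of $\hat y$, $y\mathbf 1[J=1]$ and $y\mathbf 1[J=2]$. Hence $\mathbb E\sup_{w,a}\langle V_t-V,e\rangle^2\le Ck_e^2/d$.

With fresh batches, condition on the past. Each coordinate is then an average of independent variables with sub-Gaussian norm $O(k_e)$. A union bound makes every coordinate error $O(k_e\sqrt{\log(dT)/n})=O(k_e/\sqrt d)$.

In both cases $\sum_ek_e^2=O(d)$. The two errors in the third claim are thus $O_{\mathbb P}(1)$ and $O_{\mathbb P}(N^2/\sqrt d)$, which suffices because $M,N\to\infty$. ∎

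## B Proof of Theorem 3.4

With probability $1-o(1)$, the average of $\|\mathbf k(X_i)\|^2$ is at most $12$. The convex loss $\mathcal L$ is then $3$-smooth. Fix a constant $B\ge1$. We treat $t\le Bd$ and $t\ge Bd$ separately.

### B.1 Comparison with a Symmetric Trajectory

Put $\delta=d^{-1/3}$. Write $u=\alpha u^\circ+u'$, where $u'\in\operatorname{span}(\nu_{\pm1})$, the unit vector $u^\circ$ is orthogonal to that span, and $\alpha>0$. Then $1-\alpha=O(\delta^2)$. Let $\hat y^\circ=\operatorname{sign}\langle u^\circ,\bar x\rangle$.

Given the signals and $\langle u',\bar x\rangle$, the variable $\langle u^\circ,\bar x\rangle$ is Gaussian with variance $3$. Thus

$$\mathbb P[\hat y\ne\hat y^\circ]\le C\,\mathbb E|\langle u',\bar x\rangle|\le C\delta.$$

Next, $\mathbb E\hat y=\mathbb E\psi(\langle u,v^{(1)}+v^{(2)}\rangle/\sqrt3)$. Given the label and the data type, the contribution of $u'$ to the argument is symmetric and $O(\delta)$. Since $\psi''(x)$ and $x\psi'(x)$ are bounded, $|\mathbb E\hat y-\mathbb E\hat y^\circ|\le C\delta^2$. Lemma A.1 and Cauchy–Schwarz now give

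$$\|\mathbb E[(\hat y-\hat y^\circ)\mathbf k]\|\le C\delta^2+CM\sqrt{\delta/d}\le CMd^{-2/3}.$$

Let $\bar\omega_t$ be gradient descent from zero on the population loss $\mathcal L^\circ$ with labels $\hat y^\circ$. This trajectory is deterministic. By (1) and Condition 3.3, the vector $e_t=(\nabla\mathcal L-\nabla\mathcal L^\circ)(\bar\omega_t)$ satisfies

$$\mathbb E\|e_t\|\le C(n^{-1/2}+Md^{-2/3})\le\frac{C}{M^2\sqrt d\,\log^{5/2}d}.$$

The gradient step for $\mathcal L$ is nonexpansive. As in Hardt et al. (2016) and Amir et al. (2022), it follows that $\|\omega_t-\bar\omega_t\|\le\eta\sum_{j<t}\|e_j\|$. Apply Markov's inequality to this sum, with a factor $\log^2d$, at the $O(\log d)$ dyadic times up to $2Bd$. With probability $1-o(1)$,

$$\|\omega_t-\bar\omega_t\|=o\Big(\frac t{M^2\sqrt d}\Big)\qquad\text{for all }1\le t\le Bd.\tag{7}$$

### B.2 Test Error up to Time $Bd$

Put $\bar u_t=u(\bar\omega_t)$. The reflection that negates $\nu_s$ preserves the law of $(X,\hat y^\circ)$ and acts orthogonally on the feature space. It therefore fixes $\bar\omega_t$, so $\bar u_t\perp\nu_{\pm1}$. Moreover,

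$$\langle\bar u_{t+1}-\bar u_t,u^\circ\rangle=\frac{\eta c_1}d\,\mathbb E\big[g(\hat y^\circ f_{\bar\omega_t})\,|\langle u^\circ,\bar x\rangle|\big]\ge0.\tag{8}$$

Since $0\le g\le1$, we have $\|\bar u_t\|\le CMt/d$. Lemma A.1 similarly gives $\|\bar\omega_t^{\rm nl}\|\le Ctd^{-3/4}$. For $t\le cd/M$, the function $f_{\bar\omega_t}-f^{\rm rad}_{\bar\omega_t}$ thus has $L^2$ norm at most $1$ on hard-only data.

On that data, the symmetry $X\mapsto-X$ and the identity $g(x)+g(-x)=1$ give

$$\mathbb E\big[g(\hat y^\circ f^{\rm rad}_{\bar\omega_t})|\langle u^\circ,\bar x\rangle|\,\big|\,\text{hard-only}\big]=\tfrac12\sqrt{6/\pi}.$$

Because $g$ is $\frac14$-Lipschitz, the expectation in (8) is at least $p_{\rm h}(\frac12\sqrt{6/\pi}-\frac14\sqrt3)\ge p_{\rm h}/4$ for $t\le cd/M$. Later increments are nonnegative, so

$$\|\bar u_t\|\ge c\min\{t/d,1/M\}\ge\frac{ct}{BMd}\qquad(t\le Bd).$$

Define $f_t^\sharp=f^{\rm rad}_{\omega_t}+\langle\bar u_t,\bar x\rangle$. By (7) and Lemma A.1, on hard-only data,

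$$\|f_{\omega_t}-f_t^\sharp\|_{L^2}\le\frac{CM}{\sqrt d}\|\omega_t-\bar\omega_t\|+Ctd^{-3/2}=o(\|\bar u_t\|).$$

The function $f_t^\sharp$ is invariant under the reflection exchanging $\nu_1$ and $\nu_{-1}$. Hence $\operatorname{Err}_{\rm h}(f_t^\sharp)=1/2$.

Finally, condition on $x^{(1)}$, $x^{(2)}$ and $\|x^{(3)}\|$. The direction of $x^{(3)}$ is uniform, and its projection on any unit vector has density at most $\sqrt d$. Therefore $\mathbb P[|f_t^\sharp|\le\varepsilon\|\bar u_t\|]\le C\varepsilon$ for every $\varepsilon>0$, also on hard-only data. So $f_{\omega_t}$ and $f_t^\sharp$ have the same sign there with probability $1-o(1)$. Since $f_{\omega_0}=0$, we obtain $\operatorname{Err}_{\rm h}(f_{\omega_t})=\frac12+o(1)$ for all $0\le t\le Bd$.

### B.3 Imitation after Time $Bd$

We use a comparator argument in the style of Ji and Telgarsky (2019) and Shamir (2021). Convexity and smoothness give

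$$\|\omega_{j+1}-\omega\|^2\le\|\omega_j-\omega\|^2+2\eta\big(\mathcal L(\omega)-\mathcal L(\omega_{j+1})\big)$$

for every $\omega$, and the loss is nonincreasing. Summing over $j<t$,

$$\|\omega_t-\omega\|^2+2\eta t\,\mathcal L(\omega_t)\le\|\omega\|^2+2\eta t\,\mathcal L(\omega).\tag{9}$$

Let $\omega_u$ represent $f_{\rm wk}$, with $\|\omega_u\|^2=d/c_1$. The density of $f_{\rm wk}(X)$ is at most $1/4$, so $\mathbb E\ell(k|f_{\rm wk}|)\le1/k$ for $k>0$. Take $\omega=B^{1/3}\omega_u$ in (9). With probability $1-o(1)$,

$$\mathcal L(\omega_t)\le CB^{-1/3}\qquad\text{for all }t\ge Bd,$$

where $C$ does not depend on $B$. If $n=\infty$, this bounds $\mathbb P[\hat yf_{\omega_t}\le0]$ by $CB^{-1/3}$. For finite $n$ we need a generalization bound that is uniform in time.

*A separator of small norm.* Since $n\le d^{O(1)}$, with probability $1-o(1)$ all $3n$ patches have squared norm at least $d/2$ and pairwise cosines at most $d^{-1/3}$ in absolute value. Choose a fixed $j$ with $c_j>0$ and $3nd^{-j/3}\le1/2$. Gershgorin's theorem, applied to the degree-$j$ patch features, shows that the Gram matrix of the $\mathbf k(X_i)$ is at least $cI$. Any values $(\beta_i)_{i\le n}$ can therefore be interpolated with squared norm at most $C\sum_i\beta_i^2$.

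Take $k_0=(n/d)^{1/3}$ and $\beta_i=\hat y_i\mathbf 1[|f_{\rm wk}(X_i)|<1/k_0]$. With probability $1-o(1)$, we have $\sum_i\beta_i^2\le n/k_0$. Adding the interpolant to $k_0\omega_u$ gives a vector $\omega^*$ with all training margins at least $1$ and

$$\|\omega^*\|^2\le U^2:=Cn^{2/3}d^{1/3}=o(n).$$

*Margins along the trajectory.* Put $k=\max\{1,\log(\eta t/U^2)\}$ and use $\omega=k\omega^*$ in (9). The right side is at most $3k^2U^2$. Thus $\|\omega_t\|\le3kU$, and $\mathcal L(\omega_t)\le\frac32k^2e^{-k}$ when $k>1$. In all cases $e^{k/2}\mathcal L(\omega_t)\le C$. For $t\ge Bd$, the fraction of training margins below $k/4$ is therefore at most

$$2e^{k/4}\mathcal L(\omega_t)\le C\sqrt{\mathcal L(\omega_t)}\le CB^{-1/6}.$$

On the ball of radius $3U$, the ramp loss with margin $1/4$ has expected uniform deviation $O(U/\sqrt n)=o(1)$, by symmetrization and contraction (Bartlett and Mendelson, 2002). Apply this to $\omega_t/k$. With probability $1-o(1)$,

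$$\sup_{t\ge Bd}\mathbb P[\hat yf_{\omega_t}(X)\le0]\le CB^{-1/6}+o(1).$$

By Proposition 2.1, the hard-only error at these times is within $CB^{-1/6}+o(1)$ of $1/2$. Combining this with Appendix B.2 and letting $B\to\infty$ proves both statements. ∎

## C Proof of Theorem 3.6

Work on the event of Lemma A.5. Put

$$\Delta_t=R_{t+1}-R_t,\qquad\beta_t=\Delta_t/R_{t+1},\qquad\tau_t=\log(R_t/R_0).$$

By (F3), $\beta_t=o(1)$ and $\tau_{t+1}-\tau_t=(1+o(1))\beta_t$.

### C.1 Alignment with the Easy Signals

Define

$$H_t=\max_{s,r}\big\|w^{(t)}_{s,r}-w^{(0)}_{s,r}-(R_t-R_0)\hat\mu_s\big\|,\qquad\gamma_t=MH_t+a_0+R_t.$$

A network with filters $R_t\hat\mu_s$ outputs exactly $yJa_t$ on noiseless patches. The actual filters differ from these by at most $H_t+3R_0$. Lemma A.5(2) therefore gives $\mathbb E_t(f^{(t)}_{\rm st}-yJa_t)^2\le C\gamma_t^2$.

The residual (1) is Lipschitz in $f$. By Cauchy–Schwarz, Lemma A.5 and $N^2\asymp M$, the update (2) for $w_t=w^{(t)}_{s,r}$ becomes

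$$w_{t+1}=w_t+\Delta_t\Big[\frac{sV(w_t,a_t)}{q(a_t)M}+e_t\Big],\tag{10}$$

$$\|e_t\|\le o(1)+C\gamma_t,\qquad|\langle e_t,\nu_{\pm1}\rangle|\le o(N/\sqrt d)+C\gamma_t.$$

**Lemma C.1.** $H_t=o(R_t)$ for all $t\le T$.

*Proof.* Suppose inductively that $H_j\le cR_j$ for $j<t$, where $c$ is a small constant. Then $R_j/2\le\|w_j\|\le2R_j$. By (5) and (10),

$$\frac{w_{j+1}-w_j}{\Delta_j}=\Phi(\langle\hat w_j,\mu_s\rangle)\hat\mu_s-\Phi(\langle\hat w_j,\mu_{-s}\rangle)\hat\mu_{-s}+e_j',$$

where $\|e_j'\|\le\varepsilon_j:=o(1)+CMH_j\le1/10$. Define

$$P_t^+=\sum_{j<t}\Delta_j\big(1-\Phi(\langle\hat w_j,\mu_s\rangle)\big),\qquad P_t^-=\sum_{j<t}\Delta_j\Phi(\langle\hat w_j,\mu_{-s}\rangle),\qquad S_t=\sum_{j<t}\Delta_j\varepsilon_j.$$

The deviation of this filter is at most $P_t^++P_t^-+S_t$.

*Bounding $P_t^+$.* Initially $\langle w_0,\hat\mu_s\rangle\ge-o(R_0/M)$. While this lower bound holds, $\langle\hat w_j,\mu_s\rangle\ge-o(1)$, and the coordinate increases by at least $\Delta_j/4$. Hence

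$$\langle w_j,\hat\mu_s\rangle\ge(R_j-R_0)/4-o(R_0/M).$$

Once $R_j\ge(1+M^{-1/2})R_0$, this gives $\langle\hat w_j,\mu_s\rangle\ge\sqrt M/20$. The earlier steps have total length $o(R_0)$. Thus $P_t^+=o(R_t)$.

*Bounding $P_t^-$.* Let $k<t$ be the last index with $\langle w_k,\hat\mu_{-s}\rangle\ge-M^{-1/2}R_k$. It exists because $k=0$ qualifies. Summing the updates up to $k$ gives $P_k^-\le S_k+o(R_k)$. For $k<j<t$, we have $\langle\hat w_j,\mu_{-s}\rangle\le-\sqrt M/2$. Therefore

$$P_t^-\le P_k^-+\Delta_k+\Phi(-\sqrt M/2)R_t\le S_t+o(R_t).$$

We obtain $H_t\le o(R_t)+C\sum_{j<t}M\Delta_jH_j$, and likewise at every earlier time. Since $\sum_jM\Delta_j\le A$, Grönwall's inequality gives $H_t\le e^{CA}o(R_t)$. This closes the induction. ∎

Consequently $\gamma_t=o(1)$ and $\gamma_t=O(a_t)$. Also,

$$\lambda_t:=\frac{R_t}{\|w_t\|}=\lambda(\tau_t)+o(1),\qquad\lambda(\tau)=\big(e^{-2\tau}+(1-e^{-\tau})^2\big)^{-1/2},\tag{11}$$

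where $1\le\lambda(\tau)\le1+Ce^{-\tau}$.

### C.2 Learning the Hard Signals

Fix a filter $(s,r)$ and a sign $s'$. Put $\zeta_t=\langle w^{(t)}_{s,r},\nu_{s'}\rangle/R_t$ and $\iota=|\delta_{s'}|+N/\sqrt d$, so that $d^{-1/2}\le\iota=o(1)$. Equations (6) and (10) give

$$\zeta_{t+1}=\zeta_t+\beta_t\Big[ss'\kappa(a_t)\psi(\lambda_t\zeta_t)-\zeta_t+s\,h(a_t)\delta_{s'}+o(|\zeta_t|+\iota)+O(\gamma_t)\Big].\tag{12}$$

Since $|\psi|\le1$ and $\zeta_0=o(1)$, the sequence $\zeta_t$ is bounded. The last three terms in the bracket are therefore $o(1)$.

**Lemma C.2.** If $s'=-s$ or $\kappa\le\kappa_{\rm c}$, then $\max_{t\le T}|\zeta_t|=o(1)$.

*Proof.* If $s'=-s$, the $\psi$ term points toward zero and cannot overshoot, since $\beta_t=o(1)$. Thus $|\zeta_{t+1}|\le(1-\beta_t)|\zeta_t|+o(\beta_t)$, which proves the claim.

If $s'=s$ and $\kappa\le\kappa_{\rm c}$, then (11) and (12) give

$$|\zeta_{t+1}|\le\big(1+C\beta_t(a_t+R_0/R_t)\big)|\zeta_t|+\beta_t\big[\kappa_{\rm c}\psi(|\zeta_t|)-|\zeta_t|+o(1)\big].$$

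Fix $\varepsilon>0$. For large $d$, the last bracket is negative whenever $|\zeta_t|\ge\varepsilon$. Each step changes $\zeta_t$ by $o(1)$, and $\sum_t\beta_t(a_t+R_0/R_t)\le A+1$. Every excursion above $\varepsilon$ therefore stays below $2\varepsilon e^{C(A+1)}$. Let $\varepsilon\to0$. ∎

**Lemma C.3.** Suppose $s'=s$ and $\kappa>\kappa_{\rm c}$. With probability $1-o(1)$,

$$\zeta_t=\operatorname{sign}(\chi_{s,r})\,z(a_t)+o(1)\qquad\text{for all }t\le T\text{ with }\tau_t\ge L\log d.$$

*Proof.* We may assume $\tau_T\ge L\log d$. Note that $\kappa\psi'(0)=1+1/L$. While $\tau_t\le L\log d$, (F2) gives $\gamma_t=O(a_t)=O(Md^{-3/2})=o(\iota)$.

*Step 1: selecting the sign.* Define

$$\Lambda(\tau)=\exp\int_0^\tau\big((1+1/L)\lambda(x)-1\big)\,dx,\qquad c_*=h(0)\int_0^\infty\frac{d\tau}{\Lambda(\tau)}.\tag{13}$$

The constant $c_*$ is finite because $\Lambda'/\Lambda\ge1/L$. It depends only on $\kappa$ and $p_{\rm h}/p_{\rm b}$.

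We have $\zeta_0\sim\mathcal N(0,N^2/d)$ and $\chi_{s,r}=\zeta_0+sc_*\delta_s$. So the event $\{|\chi_{s,r}|\ge\varepsilon\iota,\ |\zeta_0|\le\iota/\varepsilon\}$ has probability tending to one as $\varepsilon\to0$, uniformly in $d$. It suffices to work on this event for a fixed $\varepsilon$.

Fix a constant $K$, and let $t_1$ be the first time with $\tau_t\ge K$. Grönwall's inequality gives $\zeta_t=O(\iota)$ for $t\le t_1$. On this range, (12) is an Euler scheme, with vanishing steps and drift error $o(\iota)$, for

$$\frac{d\zeta}{d\tau}=\big((1+1/L)\lambda(\tau)-1\big)\zeta+s\,h(0)\delta_s.$$

Solving this linear equation gives

$$\zeta_{t_1}=\Lambda(K)\chi_{s,r}-s\,h(0)\delta_s\int_K^\infty\frac{\Lambda(K)}{\Lambda(\tau)}\,d\tau+o(\iota).$$

The integral is at most $L$. Given any constant $C_0$, a large enough $K$ therefore ensures that $\zeta_{t_1}$ has the sign of $\chi_{s,r}$ and that $|\zeta_{t_1}|\ge C_0\iota$.

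*Step 2: escape.* Choose $C_0\ge1$ large and $c_0>0$ small. Since $\kappa(a_t)\ge\kappa$ and $\lambda_t\ge1-o(1)$, equation (12) gives

$$\frac{\zeta_{t+1}}{\zeta_t}\ge1+\frac{3\beta_t}{4L}\qquad\text{if }C_0\iota\le|\zeta_t|\le c_0\text{ and }\tau_t\le L\log d.$$

As $\iota\ge d^{-1/2}$, the value $|\zeta_t|$ exceeds $c_0$ at a time with $\tau_t\le(\frac23+o(1))L\log d$.

At all later times, the drift in (12) points away from zero when $|\zeta_t|\in[c_0/2,c_0]$. The steps are $o(1)$. Thus $\zeta_t$ keeps its sign, and $|\zeta_t|$ stays in $[c_0/2,C]$.

*Step 3: tracking the curve.* For $\tau_t\ge\frac34L\log d$, we have $\lambda_t=1+o(1)$. With $F$ as in Lemma A.2, the sequence $l_t=\log|\zeta_t|$ satisfies

$$l_{t+1}=l_t+\beta_t\big(F(a_t,l_t)+o(1)\big).$$

So does $\bar l_t=\log z(a_t)$, because $\log z$ has bounded second derivative in $\log a$ on $(0,A]$. The bound $\partial_lF\le-c$ yields

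$$|l_{t+1}-\bar l_{t+1}|\le(1-c\beta_t)|l_t-\bar l_t|+o(\beta_t).$$

The steps $\beta_t$ between $\tau=\frac34L\log d$ and $\tau=L\log d$ have a diverging sum. This proves the lemma. ∎

### C.3 Test Error

The remaining argument is deterministic on the events above. To prove uniform convergence, take any sequence of admissible times $t=t_d$. Pass to a subsequence along which $a_t$ converges, $\tau_t$ converges in $[0,\infty]$, and, when $\kappa>\kappa_{\rm c}$, the signs of all $\chi_{s,r}$ are constant.

*Bounded $\tau_t$.* This case arises only in statement 1. By Lemmas A.5 and C.1, the Gram matrix of the vectors $w^{(t)}_{s,r}/R_t$ has a positive definite limit. Given the signals of a hard-only example, the $6m$ normalized preactivations are Gaussian with a covariance that does not depend on the signals. By Lemma C.2, their mean is $o(1)$. Their laws under the two labels are thus $o(1)$ apart in total variation, so $\operatorname{Err}_{\rm h}\to1/2$.

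*Diverging $\tau_t$.* Now $w^{(t)}_{s,r}/R_t=\hat\mu_s+o(1)$ in norm. On examples with $J\ge1$, it follows that $yf^{(t)}_{\rm st}/a_t\to J$ in probability. The error on these examples vanishes.

Consider hard-only examples with label $s$. Let $z=\lim z(a_t)$ and $\varsigma_r=\operatorname{sign}\chi_{s,r}$ if $\kappa>\kappa_{\rm c}$. Otherwise let $z=0$ and $\varsigma_r=1$. Put $b_3=0$, $Z_p=\langle\hat\mu_s,\xi^{(p)}\rangle$ and $Z_p'=\langle\hat\mu_{-s},\xi^{(p)}\rangle$. By Lemmas C.2 and C.3,

$$\frac{\langle w^{(t)}_{s,r},x^{(p)}\rangle}{R_t}=Z_p+\varsigma_rb_pz+o_{\mathbb P}(1),\qquad\frac{\langle w^{(t)}_{-s,r},x^{(p)}\rangle}{R_t}=Z_p'+o_{\mathbb P}(1).$$

The margin computed from the limiting preactivations is $D$, with $\theta$ equal to the fraction of positive $\varsigma_r$.

The variable $D$ has an atom at zero, so we must also treat ties. If some $Z_p'>0$, then $D$ is strictly monotone in that variable, and $D=0$ has probability zero. Hence, almost surely on $\{D=0\}$, every limiting preactivation is strictly negative. The margin is then exactly zero in a neighborhood of the limiting array.

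Thus the sign of the margin is almost surely locally constant as a function of the preactivations. The error on hard-only examples with label $s$ therefore converges to $\mathcal E(z,\theta)$. The same argument shows that $\mathcal E$ is continuous in $z$.

Averaging over $s$ proves both limits. Lemmas A.2 and A.3 give the remaining claims. ∎

## D Proof of Corollary 3.7

Take $p_{\rm h}=1-\varepsilon$ and $p_{\rm e}=p_{\rm b}=\varepsilon/2$. For the teacher $u^*$, we have $m\theta_s\sim\operatorname{Bin}(m,1/2)$. Choose $m$ so that both $\theta_s$ lie in $[1/4,3/4]$ with probability at least $1-\varepsilon/4$. Choose $\kappa\ge2$ with $8e^{-\kappa^2/128}\le\varepsilon/2$. This determines $N$ as a function of $M$.

Set $\sigma_0=d^{-2-L}$, and choose $\eta_t$ so that $a_{t+1}=(1+1/\log d)a_t$. Stop at the first $T$ with $a_T\ge1/2$, so that $T=O(\log^2d)$. Fresh batches of size $\lceil d\log(dT)\rceil$ use $O(d\log^3d)$ examples in total.

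We claim that, under either sampling scheme and for every sufficiently large fixed $M$,

$$\limsup_{d\to\infty}\mathbb P\big[\operatorname{Err}(f^{(T)}_{\rm st})>\varepsilon\big]\le\varepsilon/2.$$

Otherwise there are $M_k\to\infty$ and increasing dimensions $d_k\ge M_k^{20}$ at which this probability exceeds $\varepsilon/2$. That sequence satisfies Condition 3.5. Theorem 3.6 and (4) bound the probability along it by $\varepsilon/4+o(1)$, a contradiction.

Fix such an $M$, large enough that $1\le N\le M$. Proposition 2.1 gives teacher error at least $(1-\varepsilon)/2$. Theorem 3.4 gives the same bound, up to $o_{\mathbb P}(1)$, for the kernel student at all iterations. ∎
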